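\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathbf{i}}

\begin{document}

\begin{frontmatter}

\title{The eigenvalue distribution of symmetrized Toeplitz matrix sequences for classes of generating functions with complex Fourier coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n[f]$ be the Toeplitz matrix generated by an integrable function $f$ on the unit circle, and let $Y_n$ be the anti-identity matrix. When the Fourier coefficients of $f$ are real, the eigenvalues of $Y_nT_n[f]$ are known to be distributed as $\pm|f|$. For complex coefficients these matrices are not Hermitian, and the natural candidate for the distribution is
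\[
\pm\sqrt{g},\qquad g(t)=f(t)f(1/t).
\]
We prove this law for every integrable $f$ with $g\ge0$, which includes the real case, and for every rational $f$ without poles on the circle such that all poles of $g$ have odd order. In particular, it holds for every banded Toeplitz sequence whose band has exactly an even number of diagonals, whatever the complex entries are. For each odd number of diagonals from five on, it holds outside an algebraic hypersurface of coefficients, but it has exceptions. We find all exceptions with at most six diagonals. Finally, if $f$ has bounded variation, the law holds for $f(t)e^{s(t-1/t)}$ for all but countably many $s\in\C$.
\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep complex symmetric matrices \sep eigenvalue distribution
\MSC 15B05 \sep 15A18 \sep 47B35
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $f$ be a Lebesgue integrable function of $t=e^{\ii\theta}$ on the unit circle $\T$, with Fourier coefficients $a_k$, $k\in\mathbb Z$. The Toeplitz matrix generated by $f$ and the anti-identity matrix are
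\[
T_n[f]=[a_{j-k}]_{j,k=0}^{n-1},\qquad Y_n=[\delta_{j+k,\,n-1}]_{j,k=0}^{n-1}.
\]
The product $Y_nT_n[f]$ is a Hankel matrix and hence equals its transpose. Pestana and Wathen \cite{PW} used this symmetrization to solve real nonsymmetric Toeplitz systems, and the asymptotic inertia was found in \cite{HMS}. Ferrari, Furci, Hon, Mursaleen, and Serra-Capizzano \cite{FFHMS}, and independently Mazza and Pestana \cite{MP}, proved that the eigenvalues are distributed as $\pm|f|$ if all the $a_k$ are real. Later work treats multilevel matrices \cite{FFS1,MP2}, the location of individual eigenvalues \cite{BEG}, and other boundary conditions \cite{FFS2}. These distribution results concern Hermitian sequences or small perturbations of them.

In this work we allow complex Fourier coefficients. Throughout, we put
\[
\tilde f(t)=f(1/t),\qquad g=f\tilde f,
\]
and we ask whether
\begin{equation}\label{eq:law}
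\{Y_nT_n[f]\}_n\sim_\lambda\pm\sqrt g.
\end{equation}
For real coefficients $g=|f|^2$, so that \eqref{eq:law} is the main theorem of \cite{FFHMS}. The corresponding statement for $T_n[f]$ itself fails for most complex trigonometric polynomials, by the work of Schmidt and Spitzer \cite{SS}. We show that the symmetrized matrices behave very differently.

Our main results are Theorems \ref{thm:rational} and \ref{thm:banded}. The law \eqref{eq:law} holds for every rational $f$ without poles on $\T$ such that all poles of $g$ have odd order. No assumption is made on the shape of the curve $g(\T)$. For $f=\sum_{k=-p}^qa_kt^k$ with $a_{-p}a_q\ne0$, we obtain the following picture.
\begin{itemize}
\item If $p+q$ is odd or $\min(p,q)\le1$, then \eqref{eq:law} holds for all complex coefficients.
\item In the other cases it holds outside an explicit algebraic hypersurface, and there are counterexamples for every even value of $p+q\ge4$.
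\item If $p+q\le5$, it fails exactly for $f=a+b\sin\theta+c\sin2\theta$ with $\operatorname{Im}(b\bar c)\ne0$.
\end{itemize}
Two further results concern nonsmooth functions. Theorem \ref{thm:L1} proves \eqref{eq:law} for integrable $f$ under a condition on the range and the integrability of $g$. The condition holds whenever $g\ge0$, so the theorem of \cite{FFHMS} is a special case. Theorem \ref{thm:generic} shows that for $f$ of bounded variation, all but countably many of the functions $fe^{s(t-1/t)}$, $s\in\C$, satisfy \eqref{eq:law}. These functions all have the same $g$.

The closest non-Hermitian results concern Toeplitz matrices with $2$-by-$2$ symbols, which govern the square of $Y_nT_n[f]$. Tilli's theorem \cite{Tilli} and its block version \cite{DNS} need a bounded symbol whose eigenvalues range over a set with empty interior and connected complement. Adriani and Tento \cite{AT} treat bounded real symbols with off-diagonal entries bounded below by a positive constant. For banded block matrices, Widom \cite{W74} and Delvaux \cite{Del} describe the limiting spectrum under nondegeneracy hypotheses, among them that a certain determinant does not vanish on an open set. Deciding when such a degeneracy occurs is the main difficulty in our setting. In physics, the symmetry of our $2$-by-$2$ symbol is called reciprocity. It is expected to exclude the so-called skin effect \cite{KOS}, although systems that split into two opposite nonreciprocal parts are known to escape this rule \cite{Hof}. Our counterexamples are of that type.

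As in \cite{W90}, we study eigenvalues through logarithmic potentials. The main new ingredient is Lemma \ref{lem:sqrt}. If \eqref{eq:law} fails for a rational $f$, then on some open set $\sqrt{g(1)-w}$ is a rational function of $w$ and of the symmetric functions of the roots of $g(t)=w$ in the unit disc. Analytic continuation in $w$ then gives a contradiction under our hypotheses. Some examples are discussed at the end of the paper.

\section{Preliminaries on Toeplitz matrices and operators}

We write $dm=d\theta/(2\pi)$, and all spaces $L^p$ on $\T$ refer to this measure. The word area refers to Lebesgue measure $dA$ on $\C$. For a vector- or matrix-valued function, the tilde acts on each entry, and the superscript $T$ denotes transposition without conjugation. We set $A_n=Y_nT_n[f]$. Since $Y_nT_n[f]Y_n=T_n[\tilde f]$, we have
\begin{equation}\label{eq:square}
A_n^2=T_n[\tilde f]\,T_n[f].
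\end{equation}

\begin{definition}
The relation \eqref{eq:law} means that
\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(A_n))=\int_\T\frac{F(\sqrt g)+F(-\sqrt g)}{2}\,dm\qquad\forall F\in C_c(\C),
\]
where eigenvalues are counted with algebraic multiplicity. In this case we call $f$ \emph{canonical}.
\end{definition}

The right-hand side does not depend on the choice of the square root. It defines a probability measure $\mu$, which has a finite first moment because $2\sqrt{|g|}\le|f|+|\tilde f|$. In this terminology, the result that we extend reads as follows.

\begin{theorem}[{\cite[Theorem 3.2]{FFHMS}}, see also \cite{MP}]\label{thm:old}
Every $f\in L^1$ with real Fourier coefficients is canonical.
\end{theorem}

Let $\|\cdot\|_1$ be the trace norm. We use the inequalities of Weyl and Mirsky \cite{Bhatia},
\[
\sum_j|\lambda_j(A)|\le\|A\|_1,\qquad \sum_j|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|_1,
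\]
where singular values are in decreasing order. We also have $\|T_n[f]\|_1\le n\|f\|_{L^1}$, because $T_n[f]=\int f\,vv^*\,dm$ with $v=(t^{-j})_{j=0}^{n-1}$.

Let $H_+$ and $H_-$ be the closed subspaces of $L^2$ spanned by $t^k$ with $k\ge0$ and with $k<0$, respectively. We use the same symbols for vector-valued functions. For a bounded scalar or matrix function $a$, the Toeplitz operator $T[a]$ is the compression to $H_+$ of multiplication by $a$. We have $T[ab]=T[a]T[b]$ if $\tilde a$ or $b$ has no negative frequencies. We call $a$ \emph{piecewise continuous} if it has finite one-sided limits $a(t\pm)$ at every point. It then has at most countably many jumps, and we put
\[
a^{[r]}(t)=(1-r)a(t-)+r\,a(t+),\qquad 0\le r\le1.
\]

\begin{theorem}[{\cite[Chapters 1 and 6]{BS}}]\label{thm:toeplitz}
Let $a$ be a piecewise continuous square matrix function.
\begin{enumerate}
\item $T[a]$ is Fredholm if and only if $\det a^{[r]}(t)\ne0$ for all $t\in\T$ and $r\in[0,1]$.
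\item If $T[a]$ and $T[\tilde a]$ are invertible, then the block Toeplitz matrices $T_n[a]$ are invertible for large $n$, with uniformly bounded inverses.
\item If $a$ is scalar and continuous, the spectrum of $T[a]$ consists of $a(\T)$ and of the points about which $a$ has nonzero winding number.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Section XI.8]{GGK}}]\label{thm:gohberg}
Let $L(s)$ be a holomorphic family of Fredholm operators on a connected open set $\Omega\subset\C$. Then $\dim\ker L(s)$ equals its minimum over $\Omega$, except on a set with no accumulation point in $\Omega$.
\end{theorem}

Finally, we need some facts from potential theory \cite{Ransford}. The potential $\int\log|z-\lambda|\,d\nu(\lambda)$ of a probability measure with finite first moment is subharmonic, is harmonic off the support of $\nu$, and determines $\nu$. An inequality between subharmonic functions that holds almost everywhere holds everywhere.

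\begin{lemma}[{\cite[Theorem 3.8.3]{Ransford}}]\label{lem:thin}
If $u$ is subharmonic on $\C$ and $\zeta$ is a boundary point of a connected open set $\Omega$, then $u(\zeta)=\limsup_{\Omega\ni z\to\zeta}u(z)$.
\end{lemma}

\section{Main results}

We first develop a general tool and apply it to integrable functions. For piecewise continuous functions, we then relate \eqref{eq:law} to the eigenvalues of a single operator. The last subsection analyzes this operator for rational functions and trigonometric polynomials.

\subsection{A general tool and the spectral results for integrable functions}

Let $\mu_n$ be the normalized eigenvalue counting measure of $A_n$. The potentials of $\mu_n$ and $\mu$ are
\[
u_n(z)=\frac1n\log|\det(z-A_n)|,\qquad U(z)=\frac12\int_\T\log|z^2-g|\,dm.
\]

\begin{lemma}\label{lem:det}
Let $f\in L^1$ and $z\in\C$.
\begin{enumerate}
\item We have $\limsup_nu_n(z)\le U(z)$.
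\item If $\liminf_n\sigma_{\min}(z-A_n)>0$, then $u_n(z)\to U(z)$.
\item If $\sigma_{\min}(z-A_n)=O(e^{-cn})$ with $c>0$, then $\limsup_nu_n(z)\le U(z)-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\delta>0$ put $\Lambda_\delta(M)=\sum_j\log\max(\sigma_j(M),\delta)$. We claim that
\begin{equation}\label{eq:Lambda}
\frac1n\Lambda_\delta(z-A_n)\to U_\delta(z):=\frac12\int_\T\Lambda_\delta(z-\Phi)\,dm,
\qquad \Phi=\begin{bmatrix}0&\tilde f\\ f&0\end{bmatrix}.
\end{equation}
By Mirsky's inequality, $\Lambda_\delta$ is $\delta^{-1}$-Lipschitz in the trace norm. Both sides of \eqref{eq:Lambda} are therefore $\delta^{-1}$-Lipschitz in $f\in L^1$, and we may assume that $f$ is a trigonometric polynomial.

In that case $T_n[f]$ differs by a matrix of bounded trace norm from the circulant $C_n$ defined by
\[
C_nv_\zeta=f(\zeta)v_\zeta,\qquad v_\zeta=n^{-1/2}(\zeta^{-j})_{j=0}^{n-1},\qquad \zeta^n=1.
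\]
We have $Y_nv_\zeta=\zeta v_{1/\zeta}$. Hence, for $\zeta\ne\pm1$, the matrix $Y_nC_n$ acts as $\Phi(\zeta)$ on the orthonormal pair $v_\zeta,Y_nv_\zeta$. Thus $Y_nC_n$ is unitarily similar to the direct sum of the blocks $\Phi(\zeta)$ with $\operatorname{Im}\zeta>0$ and of at most two scalars. The function $\Lambda_\delta(z-\Phi(t))$ is continuous and invariant under $t\mapsto1/t$, so \eqref{eq:Lambda} follows from the convergence of Riemann sums.

By monotone convergence, $U_\delta(z)\downarrow U(z)$ as $\delta\downarrow0$. Item 1 follows from $nu_n(z)\le\Lambda_\delta(z-A_n)$. In the situation of item 2, this inequality is an equality for all small $\delta$ and large $n$. Item 3 follows from
\[
nu_n(z)\le\Lambda_\delta(z-A_n)+\log\big(\sigma_{\min}(z-A_n)/\delta\big).\qedhere
\]
\end{proof}

By Weyl's inequality, $\int|\lambda|\,d\mu_n\le\|f\|_{L^1}$. Hence every subsequence of $\{\mu_n\}_n$ has a further subsequence that converges weakly to a probability measure $\nu$ with finite first moment. The function $f$ is canonical if and only if every such limit has potential $U$.

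\begin{lemma}\label{lem:limit}
Let $u$ be the potential of such a limit $\nu$. Then $u\le\limsup_nu_n$ almost everywhere, and $u\le U$ everywhere. If $u_n\to U$ almost everywhere, then $u=U$.
\end{lemma}

\begin{proof}
Let $\chi\in C_c(\C)$ be nonnegative. The function $\lambda\mapsto\int\chi(z)\log|z-\lambda|\,dA(z)$ is continuous and is $O(\log(2+|\lambda|))$. The bound on the first moments therefore gives $\int\chi u_n\,dA\to\int\chi u\,dA$ along the subsequence. Since $u_n(z)\le\log(|z|+\|f\|_{L^1})$, Fatou's lemma gives the first assertion. The second then follows from Lemma \ref{lem:det}.

For compact $E\subset\C$, Jensen's inequality gives
\[
\int_Eu_n^2\,dA\le C_E\int\log^2(2+|\lambda|)\,d\mu_n(\lambda)=O(1).
\]
So the $u_n$ are uniformly integrable on $E$, and the last assertion follows.
\end{proof}

We can now prove a theorem of the type of \cite{Tilli,DNS}. It allows unbounded functions, and it allows the range to divide the plane into several unbounded parts.

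\begin{theorem}\label{thm:L1}
Let $f\in L^1$, and suppose $|g|^\rho\in L^1$ for some $\rho\ge1/2$, as is automatic for $\rho=1/2$. Assume that the essential range $K$ of $g$ has empty interior, and that every component of $\C\setminus K$ contains a set of the form
\begin{equation}\label{eq:end}
\{e^{\ii\phi}\zeta^{1/\rho}:\operatorname{Re}\zeta>a\},\qquad \phi\in\mathbb R,\ a>0,
\end{equation}
where the principal power is used. Then $f$ is canonical.
\end{theorem}

\begin{proof}
Let $\nu$ and $u$ be as in Lemma \ref{lem:limit}, and put
\[
v(w)=\int\log|w-\lambda^2|\,d\nu(\lambda),\qquad V(w)=\int_\T\log|w-g|\,dm.
\]
Then $v(z^2)=u(z)+u(-z)$ and $V(z^2)=U(z)+U(-z)$. Since $u\le U$, we have $v\le V$, and it suffices to prove $v=V$.

The mean of $\log|w-\lambda|$ over the circle $|w|=r$ is $\log r+\log^+(|\lambda|/r)$. Hence the mean of $V-v$ over this circle is at most
\begin{equation}\label{eq:mean}
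\int_\T\log^+\frac{|g|}{r}\,dm\le\frac1{\rho r^\rho}\int_{\{|g|>r\}}|g|^\rho\,dm=o(r^{-\rho}).
\end{equation}
On a component $\Omega$ of $\C\setminus K$, the function $V-v$ is nonnegative and superharmonic. Suppose that it is not identically zero there. Then $\psi(\zeta)=(V-v)(e^{\ii\phi}\zeta^{1/\rho})$ is positive and superharmonic on $\operatorname{Re}\zeta>a$. The minimum principle, applied to this half-plane with the disc $|\zeta-a-1|\le1/2$ removed, gives a constant $c>0$ such that
\[
\psi(\zeta)\ge c\log\left|\frac{\zeta-a+1}{\zeta-a-1}\right|
\]
in that region. For large $\zeta$ with $|\arg\zeta|\le\pi/4$, the right-hand side is at least $c'/|\zeta|$ with $c'>0$. Thus $V-v\ge c'r^{-\rho}$ on an arc of angle $\pi/(2\rho)$ of every large circle $|w|=r$, contrary to \eqref{eq:mean}.

Therefore $v=V$ on $\Omega$, and also on $\overline\Omega$ by Lemma \ref{lem:thin}. The set \eqref{eq:end} meets large circles in arcs whose angle tends to $\pi/\rho$, so there are only finitely many components. Their closures cover $\C$, because $K$ has empty interior.
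\end{proof}

\begin{corollary}\label{cor:L1}
A function $f\in L^1$ is canonical in each of the following cases.
\begin{enumerate}
\item $g\ge0$ almost everywhere.
\item $g$ is real-valued and integrable.
\item $g$ is bounded, and its essential range has empty interior and connected complement.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case take $\rho=1/2$ and $\phi=\pi$. In the second take $\rho=1$ and $\phi=\pm\pi/2$. In the third take $\rho=1$ and $a$ large.
\end{proof}

The first item contains Theorem \ref{thm:old}.

\subsection{Spectral results for piecewise continuous functions}

The preceding argument says nothing about bounded components of the complement of the range. To treat them, let $f$ be piecewise continuous and put
\[
S=T[\tilde f]\,T[f],\qquad \Psi_w=\begin{bmatrix}1&f\\ \tilde f&w\end{bmatrix},\qquad w\in\C.
\]
The operator $w-S$ is the Schur complement of the identity block in $T[\Psi_w]$. So $T[\Psi_w]$ is invertible, respectively injective, exactly when $w-S$ is. By Theorem \ref{thm:toeplitz}, $T[\Psi_w]$ is Fredholm exactly for $w$ outside
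\[
\Sigma=\{f^{[r]}(t)\,(\tilde f)^{[r]}(t):t\in\T,\ 0\le r\le1\}.
\]
This set is compact. It is the union of the essential range of $g$ and of at most countably many polynomial arcs, and it equals $g(\T)$ if $f$ is continuous.

We have $\Psi_w^T=\tilde\Psi_w$. Hence $T[\Psi_w]$ is symmetric for the bilinear form
\[
[x',x]=\int_\T(\tilde x')^Tx\,dm,
\]
which is the sum of the products of corresponding Fourier coefficients. In other words, its matrix equals its transpose. In particular, its index is zero for $w\notin\Sigma$.

\begin{definition}
A component of $\C\setminus\Sigma$ is \emph{filled} if all its points are eigenvalues of $S$.
\end{definition}

By Theorem \ref{thm:gohberg}, a component that is not filled meets the spectrum of $S$ in an at most countable set. So, when $\Sigma$ has area zero, no component is filled if and only if the spectrum of $S$ has area zero.

\begin{theorem}\label{thm:criterion}
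Let $f$ be piecewise continuous, and suppose that the essential range of $g$ has area zero. If no component is filled, then $f$ is canonical. If $f$ is holomorphic in a neighbourhood of $\T$, the converse also holds.
\end{theorem}

\begin{proof}
Suppose that no component is filled. Then $w-T[\tilde f]T[f]$ is invertible for almost every $w$. For such $w\ne0$, the operator $w-T[f]T[\tilde f]$ is invertible as well, so both $T[\Psi_w]$ and $T[\tilde\Psi_w]$ are invertible. By Theorem \ref{thm:toeplitz}, the matrices $T_n[\Psi_w]^{-1}$ are uniformly bounded for large $n$. By \eqref{eq:square}, they contain $(w-A_n^2)^{-1}$ as a submatrix. Hence
\[
(z-A_n)^{-1}=(z+A_n)(z^2-A_n^2)^{-1}
\]
stays bounded as $n\to\infty$ for almost every $z$. Lemmas \ref{lem:det} and \ref{lem:limit} show that $f$ is canonical.

Now let $f$ be holomorphic near $\T$, and let $w=z^2\ne0$ lie in a filled component. Take a nonzero $x=(x_1,x_2)^T\in\ker T[\Psi_w]$. Then
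\[
x_1=-T[f]x_2,\qquad T[\tilde f]x_1=-wx_2,\qquad x_2\ne0.
\]
We have $x=\Psi_w^{-1}y$ with $y\in H_-$, and $\Psi_w^{-1}$ is holomorphic near $\T$. So the Fourier coefficients of $x$ decay exponentially. If $\xi_n$ is the vector of the first $n$ coefficients of $x_2$, it follows from \eqref{eq:square} that
\[
\|(z-A_n)(z+A_n)\xi_n\|=O(e^{-cn}),\qquad c=c(z)>0.
\]
Each fixed entry of $A_n\xi_n$ tends to zero, because $T_n[f]\xi_n$ converges in $\ell^2$ and $Y_n$ reverses the order of the entries. Thus $\|(z+A_n)\xi_n\|$ is bounded away from zero for large $n$, and $\sigma_{\min}(z-A_n)=O(e^{-cn})$. As $U(z)$ is finite, Lemma \ref{lem:det} gives $\limsup_nu_n(z)<U(z)$. This holds on a nonempty open set, so $f$ is not canonical by Lemma \ref{lem:limit}.
\end{proof}

Our two main ways of excluding filled components rest on the following identity.

\begin{lemma}\label{lem:iso}
If $x\in\ker T[\Psi_w]$, then $\tilde x^T\Psi_wx=0$ almost everywhere on $\T$.
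\end{lemma}

\begin{proof}
Since $x\in H_+$ and $\Psi_wx\in H_-$, the integrable function $\tilde x^T\Psi_wx$ has only negative frequencies. Since $\Psi_w^T=\tilde\Psi_w$, it is invariant under $t\mapsto1/t$. Hence all its Fourier coefficients vanish.
\end{proof}

The next theorem moves $f$ along an exponential flow. The principle that such a flow leaves the set of noninvertible Toeplitz operators is familiar from the theory of tau functions \cite{SW}. We give a direct proof in our setting.

\begin{theorem}\label{thm:generic}
Let $f$ be piecewise continuous, and suppose that the essential range of $g$ has area zero. Both assumptions hold if $f$ has bounded variation. Then $f_s=fe^{s(t-1/t)}$ is canonical for all but countably many $s\in\C$.
\end{theorem}

\begin{proof}
If $f$ has bounded variation, so does $g$. Its range then lies in a rectifiable curve, which has area zero.

The function $g$ and the set $\Sigma$ are the same for all $f_s$. Fix $w\notin\Sigma$ with $w\ne0$, and let $\Psi(s)$ be the matrix function $\Psi_w$ built from $f_s$. We show that $T[\Psi(s)]$ is injective for all but countably many $s$. The result then follows from Theorem \ref{thm:criterion}, by choosing one $w$ in each component.

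For integers $\alpha,\beta\ge0$, let $L_{\alpha\beta}(s)$ be the compression of $T[\Psi(s)]$ to $t^\alpha H_+\oplus t^\beta H_+$. This is an entire family of Fredholm operators, symmetric for $[\cdot,\cdot]$. By Theorem \ref{thm:gohberg}, for $s_0$ outside a countable set, each function $\dim\ker L_{\alpha\beta}(s)$ is constant near $s_0$. Fix such an $s_0$. With a dot denoting $d/ds$, we claim that
\begin{equation}\label{eq:first}
[x',\dot\Psi(s_0)x]=0\qquad\text{for all }x,x'\in\ker L_{\alpha\beta}(s_0).
\end{equation}
Write $L=L_{\alpha\beta}$. The operator $L(s_0)$ is bounded below on the orthogonal complement of its kernel. So every unit vector in $\ker L(s)$ is within $O(|s-s_0|)$ of $\ker L(s_0)$. The two kernels have the same dimension, and hence there are $x(s)\in\ker L(s)$ with $x(s)\to x$ as $s\to s_0$. By symmetry, $[x',(L(s)-L(s_0))x(s)]=0$. Dividing by $s-s_0$ and passing to the limit proves \eqref{eq:first}.

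Suppose now that $0\ne x\in\ker T[\Psi(s_0)]$, and put $y=\Psi(s_0)x\in H_-$. By Lemma \ref{lem:iso},
\[
\omega:=\tilde x_1y_1=-\tilde x_2y_2.
\]
The frequencies of each factor are bounded above. So such a product vanishes only if a factor does, and otherwise its highest frequency is the sum of those of the factors. If $\omega=0$, one of the pairs $(x_1,x_2)$, $(y_1,y_2)$, $(x_1,y_2)$, $(x_2,y_1)$ therefore vanishes. Each case forces $x=0$, because $\det\Psi(s_0)=w-g\ne0$ almost everywhere and the diagonal entries $1$ and $w$ are nonzero. Thus $\omega\ne0$.

Let $-k\le-1$ be the highest frequency of $\omega$, and let $\alpha,\beta$ be the lowest frequencies of $x_1,x_2$. The highest frequencies of $y_1,y_2$ are then $\alpha-k,\beta-k$. Hence both $x$ and $t^{k-1}x$ belong to $\ker L_{\alpha\beta}(s_0)$. Moreover,
\[
\tilde x^T\dot\Psi(s_0)x=(t-t^{-1})\big(f_{s_0}\tilde x_1x_2-\tilde f_{s_0}x_1\tilde x_2\big)=(t-t^{-1})(\omega-\tilde\omega).
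\]
In terms of the Fourier coefficients $\omega_j$ of $\omega$, formula \eqref{eq:first} gives
\[
0=[x,\dot\Psi(s_0)t^{k-1}x]=\omega_{-k}-\omega_{2-k}-\omega_k+\omega_{k-2}.
\]
The right-hand side is $2\omega_{-k}$ if $k=1$ and $\omega_{-k}$ if $k\ge2$. This contradicts $\omega_{-k}\ne0$.
\end{proof}

\subsection{Spectral results for rational functions and trigonometric polynomials}

Let $f$ be rational, with no pole on $\T$. By Theorem \ref{thm:criterion}, $f$ is canonical if and only if no component of $\C\setminus g(\T)$ is filled. A constant $g$ is covered by Corollary \ref{cor:L1}, so we assume that $g$ is not constant.

Since $g=\tilde g$, it is a rational function of $t+1/t$, and its degree is an even number $2d$. Let $B\subset\C$ be the finite set consisting of the finite critical values of $g$ on the Riemann sphere, together with $g(0)=g(\infty)$ if this value is finite. It contains $g(\pm1)$. For $w\notin B$, the equation $g(t)=w$ has $2d$ simple roots in $\C\setminus\{0\}$, which form $d$ pairs $\{\tau,1/\tau\}$. Continuation along a loop in $\C\setminus B$ based at $w$ permutes these roots. The permutations so obtained form the monodromy group. It commutes with $\tau\mapsto1/\tau$, and it is transitive because $g^{-1}(\C\setminus B)$ is connected.

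For $w\notin B\cup g(\T)$, let $R(w)$ be the set of the $d$ roots in the open unit disc, and put
\[
Q_w(t)=\prod_{\tau\in R(w)}(1-\tau t).
\]

\begin{lemma}\label{lem:sqrt}
Let $w_0\notin B$ lie in a filled component. If continuation along a loop in $\C\setminus B$ based at $w_0$ maps $R(w_0)$ onto itself, then the winding number of the loop about $g(1)$ is even.
\end{lemma}

\begin{proof}
Take an open disc $\Delta\ni w_0$ that lies in the filled component and is disjoint from $B$. Let $\K$ be the field of meromorphic functions on $\Delta$ generated over $\C$ by $w$ and the coefficients of $Q_w$. Every element of $\K$ returns to itself under continuation along the given loop. It is therefore enough to find $\eta\in\K$ with
\begin{equation}\label{eq:eta}
\eta^2=g(1)-w.
\end{equation}

We first describe $\ker T[\Psi_w]$, for $w\in\Delta$, by a finite linear system. Choose a polynomial $D_+$ with all zeros in $|t|>1$ and a polynomial $D_-$ with all zeros in $|t|<1$, such that $D_+D_-f$ and $D_+D_-\tilde f$ are polynomials. The matrix function
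\[
D_+Q_w\Psi_w^{-1}=\frac{Q_w}{w-g}\,D_+\begin{bmatrix}w&-f\\-\tilde f&1\end{bmatrix}
\]
has no pole in $1\le|t|<\infty$. It is $O(|t|^N)$ at infinity, for a positive integer $N$ independent of $w$, so its frequencies are at most $N$.

Let $x\in\ker T[\Psi_w]$ and $y=\Psi_wx\in H_-$. Then $X=D_+Q_wx$ lies in $H_+$. It also equals $D_+Q_w\Psi_w^{-1}y$, so its frequencies are less than $N$. Similarly, $Z=D_-y=D_-\Psi_wx$ lies in $H_+$ and has frequencies less than $\deg D_-$. Thus $X$ and $Z$ are vector polynomials, and
\begin{equation}\label{eq:system}
(D_+D_-\Psi_w)X=D_+^2Q_wZ,\qquad \deg X<N,\quad\deg Z<\deg D_-.
\end{equation}
Conversely, if $(X,Z)$ solves \eqref{eq:system}, then $x=X/(D_+Q_w)$ lies in $H_+$ and $\Psi_wx=Z/D_-$ lies in $H_-$. So $x\in\ker T[\Psi_w]$.

Now \eqref{eq:system} is a homogeneous linear system for the coefficients of $X$ and $Z$. The entries of its matrix are holomorphic functions that belong to $\K$. It has a nontrivial solution for each $w\in\Delta$, so all minors whose order is the number of unknowns vanish identically. Hence it has a nontrivial solution over $\K$, and in this solution $X\ne0$. We apply Lemma \ref{lem:iso} at all $w\in\Delta$ where the solution has no pole. This gives
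\[
\tilde X^T\Psi_wX=0\qquad\text{in }\K(t).
\]
The identity remains true if $X$ is divided by a power of $t-1$. We may therefore assume that $X(1)=(\xi_1,\xi_2)^T$ is a nonzero vector of $\K^2$. At $t=1$ we obtain
\[
\xi_1^2+2f(1)\xi_1\xi_2+w\xi_2^2=0.
\]
It follows that $\xi_2\ne0$. Since $g(1)=f(1)^2$, the element $\eta=f(1)+\xi_1/\xi_2$ satisfies \eqref{eq:eta}.
\end{proof}

\begin{theorem}\label{thm:rational}
Let $f$ be a rational function with no pole on $\T$. Then
\[
\{Y_nT_n[f]\}_n\sim_\lambda\pm\sqrt g
\]
under either of the following conditions, where zeros and poles are taken on the Riemann sphere.
\begin{enumerate}
\item All poles of $g$ have odd order.
\item For $t_0=1$ or for $t_0=-1$, the function $g-g(t_0)$ has a zero of order exactly two at $t_0$, and all its other zeros have odd order.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $g$ is not constant. Suppose that some component is filled, and choose $w_0\notin B$ in it. Let $\gamma$ be a loop that follows a path in $\C\setminus B$ from $w_0$ to a point $w_1$ on a circle enclosing $B\cup g(\T)$, goes once around the circle, and returns along the same path. Its winding number about $g(1)$ is one.

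The cycle lengths of the permutation induced by $\gamma$ are the orders of the poles of $g$. Under condition 1, an odd power of $\gamma$ therefore induces the identity. This contradicts Lemma \ref{lem:sqrt}.

Under condition 2, consider a loop that goes to a small circle about $g(t_0)$, runs once around it, and comes back. The cycle lengths of its permutation are the orders of the zeros of $g-g(t_0)$. The only cycle of even length exchanges the two roots near $t_0$, which are reciprocal. So an odd power of this permutation is a single transposition $(\tau\ \ 1/\tau)$. By transitivity and conjugation, the monodromy group contains all $d$ transpositions of this form. It therefore acts transitively on the sets that contain exactly one root from each pair.

Let $J$ be the set of this kind obtained by continuing $R(w_1)$ back to $w_0$ along the chosen path. No root meets $\T$ while $w$ moves on the large circle, so $\gamma$ maps $J$ onto itself. Choose a loop $\beta$ that maps $R(w_0)$ onto $J$. Following $\beta$, then $\gamma$, and then $\beta$ backwards maps $R(w_0)$ onto itself. This loop has winding number one about $g(1)$, again contradicting Lemma \ref{lem:sqrt}.
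\end{proof}

We now specialize to banded matrices. In the next statement the band of $T_n[f]$ has $d+1$ diagonals for large $n$.

\begin{theorem}\label{thm:banded}
Let $f=\sum_{k=-p}^qa_kt^k$ have complex coefficients with $a_{-p}a_q\ne0$, and put $d=p+q$.
\begin{enumerate}
\item If $d$ is odd or $\min(p,q)\le1$, then $f$ is canonical.
\item If $d\ge1$ and the polynomial $t^d(g(t)-g(1))/(t-1)$ has only simple zeros, then $f$ is canonical. For fixed $p$ and $q$, this covers all coefficients outside the zero set of a nonzero polynomial.
\item Suppose $f=a_0+h$ with $\tilde h=-h$. Then $f$ is canonical if and only if $h$ has winding number zero about every point outside $h(\T)$. For every even $d\ge4$, some function of this form is not canonical.
\item If $d\le5$, then $f$ fails to be canonical if and only if
\[
f=a+b\sin\theta+c\sin2\theta,\qquad a,b,c\in\C,\quad\operatorname{Im}(b\bar c)\ne0.
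\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $d=0$, then $g$ is constant and $f$ is canonical. Let $d\ge1$. The extreme terms of $g$ are $a_{-p}a_qt^{\pm d}$, so its poles are $0$ and $\infty$, both of order $d$. For $w\notin B\cup g(\T)$ we can write
\[
g-w=\kappa(w)\,\tilde Q_wQ_w,\qquad \kappa(w)\prod_{\tau\in R(w)}(-\tau)=a_{-p}a_q.
\]
We begin with two observations.

First, the nonvanishing holomorphic function $\kappa$ is not constant on any disc. Otherwise the product of $d$ branches of $g^{-1}$ would be a constant with modulus in $(0,1)$. Continue these branches to infinity along a path in $\C\setminus B$. Each of them has modulus $|w/(a_{-p}a_q)|^{\pm1/d}(1+o(1))$. So the modulus of their product tends to $0$, $1$, or $\infty$, which is a contradiction.

Second, let $\Gamma=[a_{-1-j-k}]_{j,k\ge0}$. Comparing entries gives $S=T[g]-\Gamma^2$. Write $1/Q_w=\sum_{l\ge0}c_l(w)t^l$, where $c_0=1$. The matrix $M=\Gamma\,T[1/Q_w]$ has entries $\sum_{l\ge0}c_la_{-1-j-k-l}$, so it equals its transpose $T[1/\tilde Q_w]\,\Gamma$. Therefore
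\[
S-w=T[\tilde Q_w]\,(\kappa-M^2)\,T[Q_w],
\]
and the outer factors are invertible. If $p\le2$, then
\[
M=\begin{bmatrix}a_{-1}+a_{-2}c_1&a_{-2}\\ a_{-2}&0\end{bmatrix}\oplus0.
\]
In this case $w$ is an eigenvalue of $S$ if and only if
\begin{equation}\label{eq:p2}
(\kappa-a_{-2}^2)^2=\kappa\,(a_{-1}+a_{-2}c_1)^2.
\end{equation}
Replacing $f$ by $\tilde f$ exchanges $p$ and $q$. It changes neither $g$ nor the nonzero eigenvalues of $S$. So for $q\le2$ and $w\ne0$, the same criterion holds with $a_1,a_2$ in place of $a_{-1},a_{-2}$.

\emph{Item 1.} If $d$ is odd, apply the first condition of Theorem \ref{thm:rational}. If $p\le1$, then \eqref{eq:p2} reads $\kappa=a_{-1}^2$. This cannot hold on a disc, so no component is filled. The case $q\le1$ is the same.

\emph{Item 2.} The hypothesis implies the second condition of Theorem \ref{thm:rational} with $t_0=1$. It says that a discriminant, which is a polynomial in the $a_k$, does not vanish. To see that this polynomial is not identically zero, take $f=t^{-p}(1-\zeta t)^d$ with $\zeta=e^{\ii\pi/3}$. With $x=t+1/t$ we have
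\[
g-g(1)=(-\zeta)^d\big((x-1)^d-1\big).
\]
The zeros in $x$ are simple, and none equals $-2$. So the zero $t=1$ is double, and all other zeros in $t$ are simple.

\emph{Item 3.} Here $S=(a_0-T[h])(a_0+T[h])=a_0^2-T[h]^2$. Its spectrum has area zero if and only if that of $T[h]$ does. The first assertion thus follows from Theorems \ref{thm:toeplitz} and \ref{thm:criterion}. The curve $\sin\theta+\ii\sin2\theta$ meets the ray $[1/2,\infty)$ only at $\theta=\pi/2$, and it does so transversally. Its winding number about $1/2$ is therefore nonzero. The same is true of $\sin\theta+\ii\sin2\theta+\varepsilon\sin(d\theta/2)$ for even $d\ge4$ and small $\varepsilon>0$.

\emph{Item 4.} Consider first $h=b\sin\theta+c\sin2\theta$. If $\operatorname{Im}(b\bar c)=0$, its range lies on a line. Otherwise $h$ is the image of $\sin\theta+\ii\sin2\theta$ under an invertible real-linear map. By item 3, the function $a+h$ fails to be canonical exactly in the second case.

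It remains to show that a noncanonical $f$ with $d\le5$ has this form. By item 1 we have $p=q=2$. Take a disc in a filled component that is disjoint from $B\cup\{0\}$, and a holomorphic square root $\xi$ of $\kappa$ on it. By \eqref{eq:p2} and its counterpart for $\tilde f$, there are constant signs $\epsilon_-,\epsilon_+$ such that
\[
c_1=\epsilon_-\Big(\frac{\xi}{a_{-2}}-\frac{a_{-2}}{\xi}\Big)-\frac{a_{-1}}{a_{-2}}
=\epsilon_+\Big(\frac{\xi}{a_2}-\frac{a_2}{\xi}\Big)-\frac{a_1}{a_2}.
\]
Since $\xi$ is not constant, the functions $\xi,1,1/\xi$ are linearly independent. Hence $a_{-2}=\epsilon a_2$ and $a_{-1}=\epsilon a_1$, with $\epsilon=\epsilon_-\epsilon_+$. If $\epsilon=1$, then $f=\tilde f$ has winding number zero about every point outside its range. The spectrum of $S=T[f]^2$ is then $g(\T)$, and no component is filled. So $\epsilon=-1$, which gives the required form.
\end{proof}

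\section{Examples}

The following examples illustrate the results in situations that Theorem \ref{thm:old} does not cover.

\begin{example}
Let $f=t^{-p}(1-\ii t/2)^d$, with $p\in\mathbb Z$ and $d\ge4$. Then
\[
g=\big(\tfrac34-\ii\cos\theta\big)^d.
\]
Since $d\arctan(4/3)>\pi$, the curve $g(\T)$ crosses itself and encloses the origin, so Theorem \ref{thm:L1} does not apply. As a polynomial in $\cos\theta$, the function $g-g(1)$ has simple zeros. Moreover $g(-1)\ne g(1)$, because $(3+4\ii)/(3-4\ii)$ is not a root of unity. By item 2 of Theorem \ref{thm:banded}, $f$ is canonical.
\end{example}

\begin{example}
Let $f=b_0+\sum_{j=1}^rb_j/(t-\alpha_j)$ with arbitrary complex $b_j$. Assume that $|\alpha_j|\ne1$ and $\alpha_j\alpha_k\ne1$ for all $j,k$. Then $f$ and $\tilde f$ have no common pole, so all poles of $g$ are simple. By Theorem \ref{thm:rational}, $f$ is canonical, whatever the number of loops of $g(\T)$.
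\end{example}

\begin{example}
By Theorem \ref{thm:banded}, the function $f=\sin\theta+\ii\sin2\theta$ is not canonical. For $0\le\theta\le\pi$ it traces a Jordan curve in $\{\operatorname{Re}z>0\}\cup\{0\}$, so the range of $g=-f^2$ is also a Jordan curve. Thus Theorem \ref{thm:L1} becomes false if even one bounded component is allowed.

The function $tf$ has the same $g$ but has $p=1$, so it is canonical. Hence the validity of \eqref{eq:law} is not determined by $g$ alone. Also, $f+\varepsilon t^3$ is canonical for every $\varepsilon\ne0$, since it has $d=5$.
\end{example}

\section{Conclusions}

We have extended the law $\pm|f|$ for real symmetrized Toeplitz sequences to the law $\pm\sqrt{f(t)f(1/t)}$ for several classes of functions with complex Fourier coefficients. These include all integrable functions with $f\tilde f\ge0$, and all rational functions without poles on $\T$ for which $f\tilde f$ has only poles of odd order. Among trigonometric polynomials with exactly $d+1$ diagonals in the band, the law has no exception if and only if $d$ is odd or $d\le2$.

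Two questions remain open. For even $d\ge6$ we have the necessary and sufficient condition of Theorem \ref{thm:criterion} and a hypersurface that contains all exceptions, but no explicit list of them. For general integrable $f$, our results give no conclusion when the essential range of $f\tilde f$ has interior points.

\end{document}
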